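# Multilevel covariance-based rational approximations of fractional SPDEs with optimal convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance-based rational approach of Bolin, Simas and Xiong approximates the solution of $L^\beta u=\mathcal W$ by a sum of independent Gaussian Markov random fields on one finite element mesh of width $h$. On a convex polytope, with Lipschitz diffusion coefficients, its covariance error is $O(h^{\min\{4\beta-d/2-\varepsilon,2\}})$, at the cost of about $h^{-d}\log^2(1/h)$ latent variables. We expand $L^{-2\beta}$ in a positive series of integer-order covariance operators and discretize each term at its own resolution. With locally supported, operator-adapted basis functions, the error is $O(h^{4\beta-d/2})$ for every $\beta>d/4$, and the entire precision matrix has $O(h^{-d})$ nonzero entries. This holds on Lipschitz domains in any dimension, with bounded measurable coefficients. No approximation of the same rank has a better order. With mass-lumped piecewise linear elements and the original assumptions, the same budget gives the error $O(h^{\min\{4\beta-d/2,2\}})$, except for a logarithmic factor at one value of $\beta$. This order is optimal among bases chosen independently of the coefficients.

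## 1 Introduction

Inference for a Gaussian random field becomes expensive when there are many observations, because their covariance matrix is dense. The stochastic partial differential equation (SPDE) approach of Lindgren et al. (2011) avoids this matrix. It starts from the observation of Whittle (1963) that a suitably scaled Matérn field on $\mathbb R^d$ with smoothness $\nu$ solves
$$
L^\beta u=\mathcal W, \tag{1}
$$
where $L=\kappa^2-\Delta$, $2\beta=\nu+d/2$, and $\mathcal W$ is Gaussian white noise. If $2\beta$ is an integer, the finite element method (FEM) on a bounded domain $\mathcal D$ turns (1) into a Gaussian Markov random field (GMRF). The choice $L=-\nabla\cdot(\boldsymbol H\nabla)+\kappa^2$ with variable coefficients gives the generalized Whittle–Matérn fields, whose covariance function we denote by $\varrho^\beta$.

Following work of Bolin and Kirchner (2020) and Cox and Kirchner (2020), Bolin, Simas and Xiong (2024) obtained GMRF approximations for all $\beta>d/4$. They combine piecewise linear elements of width $h$ with a rational approximation of order $m$, which gives a sum of $m+1$ independent fields. Put
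$$
\gamma=4\beta-d/2 .
$$
Their main result, Proposition 2, concerns convex polytopes in dimension $d\le3$ and Lipschitz $\boldsymbol H$. For $2\beta\notin\mathbb N$ and every $\varepsilon>0$, it gives
$$
\|\varrho^\beta_{h,m}-\varrho^\beta\|_{L_2(\mathcal D\times\mathcal D)}\lesssim h^{\min\{\gamma-\varepsilon,2\}}+h^{-d/2}e^{-2\pi\sqrt{\{2\beta\}m}}, \tag{2}
$$
where $\{2\beta\}$ is the fractional part of $2\beta$. Balancing the two terms leads to $m\asymp\log^2(1/h)$, and hence to $N\asymp h^{-d}\log^2(1/h)$ latent variables.

A Karhunen–Loève expansion with $N$ terms has error of order $N^{-\gamma/d}$, but its basis functions are global. The bound (2) misses this order for every $\beta$, and it misses it by a fixed power of $N$ when $\gamma>2$. In the plane, this means all $\nu>1/2$.

Several parts of the analysis have since been completed or extended. Bolin, Mehandiratta and Simas (2024) proved that the partial fractions have the required signs. Jakobsson et al. (2026) studied rational approximation in weighted spaces and applied it to Matérn covariances. Almeida-Sousa et al. (2026, Theorem 3.5) showed that mass lumping, which is needed for sparsity but is not covered by (2), preserves every rate below $\min\{\gamma,2\}$. Higher rates are known under additional regularity (Cox and Kirchner, 2020). For smooth pseudodifferential operators on smooth closed manifolds, Harbrecht et al. (2021) obtained wavelet precision matrices with $O(N)$ nonzero entries. We know of no sparse approximation with local basis functions that reaches the Karhunen–Loève order for all $\beta$ under the assumptions of (2).

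We construct such an approximation, under weaker assumptions. We also determine the best algebraic rate for bases that are fixed in advance. The results compare as follows.

| Method | Domain and $\boldsymbol H$ | $L_2$ error | Latent variables |
|---|---|---|---|
| Bound (2) | convex polytope, $d\le3$, Lipschitz $\boldsymbol H$ | $h^{\min\{\gamma-\varepsilon,2\}}$ | $h^{-d}\log^2(1/h)$ |
| Proposition 4(a), adapted bases | Lipschitz domain, any $d$, measurable $\boldsymbol H$ | $h^{\gamma}$ | $h^{-d}$ |
| Proposition 4(b), lumped linear elements | as for (2) | $h^{\min\{\gamma,2\}}$ if $\gamma\ne2$ | $h^{-d}$ |

Several of the underlying ideas are borrowed. Sums of independent GMRFs at different resolutions are used by Nychka et al. (2015). Bespalov and Bulle (2025) give each term of a rational approximation its own mesh in a deterministic problem. Assigning small terms to coarse meshes is the principle of multilevel Monte Carlo (Giles, 2008).

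Local operator-adapted bases come from numerical homogenization. See Babuška and Lipton (2011) for bases of local singular functions, Hou and Zhang (2017) for the compression of integer-order operators, and Kalyanaraman et al. (2026) for high-order spaces for wave equations. We localize by finite propagation speed, as in Cheeger et al. (1982) and, for Gaussian fields, Bauerschmidt (2013).

The paper is organized as follows. Section 2 describes the structure of the approximation. Section 3 gives the assumptions and discretizes the integer-order terms. Section 4 contains the rational expansion, the main result and the lower bounds. Section 5 treats sparsity and computational cost, and Section 6 discusses the limitations. The longer proofs are in the appendices.

## 2 Overview of the approximation strategy

We start from an exact expansion
$$
L^{-2\beta}=\sum_{j\ge0}\sum_{\ell\ge k}w_{j\ell}\,(I+2^{-j}L)^{-\ell},\qquad w_{j\ell}>0, \tag{3}
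$$
where $k$ is a fixed integer. Each term is the covariance operator of an integer-order Whittle–Matérn field. The index $j$ determines its length scale, and the terms decay geometrically in the order $\ell$.

We retain a finite set $\mathcal I$ of terms. Each is discretized with its own local functions $\psi^{j\ell}_i$, at a resolution $h_{j\ell}\ge h$. The resulting field is
$$
u_h=\sum_{(j,\ell)\in\mathcal I}\sum_i x^{j\ell}_i\psi^{j\ell}_i,\qquad \boldsymbol x^{j\ell}\sim N(\boldsymbol 0,\boldsymbol Q_{j\ell}^{-1})\ \text{ independently}. \tag{4}
$$
The stacked weights form a GMRF of some dimension $N$, with precision matrix $\boldsymbol Q=\operatorname{diag}(\boldsymbol Q_{j\ell})$.

Suppose that $u_h$ is observed at finitely many locations, with independent Gaussian noise of variance $\sigma_\epsilon^2$. The posterior precision matrix of the weights is then
$$
\boldsymbol Q+\sigma_\epsilon^{-2}\boldsymbol A^\top\boldsymbol A, \tag{5}
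$$
where the projector matrix $\boldsymbol A$ contains the values of the functions $\psi_i^{j\ell}$ at the locations. This is the latent Gaussian structure used by Bolin, Simas and Xiong (2024), so their likelihood and prediction formulas apply.

## 3 Whittle–Matérn fields and spatial discretization

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathcal D)$. For operators and matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathcal L_q}$ is the Schatten $q$-norm. For $p\in\{2,\infty\}$, $\|A\|_{(p)}$ is the $L_p(\mathcal D\times\mathcal D)$-norm of the kernel of $A$, so that $\|A\|_{(2)}=\|A\|_{\mathcal L_2}$. We set $d_2=d/4$ and $d_\infty=d/2$.

### 3.1 Model assumptions

**Assumption 1.** The set $\mathcal D\subset\mathbb R^d$, $d\ge1$, is a bounded Lipschitz domain. The matrix function $\boldsymbol H$ is measurable, symmetric, bounded and uniformly positive definite, and $\kappa\in L_\infty(\mathcal D)$. Either $V=H^1_0(\mathcal D)$ (Dirichlet case), or $V=H^1(\mathcal D)$ and $\operatorname{ess\,inf}\kappa>0$ (Neumann case).

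Assumption 1 holds throughout. Let $L$ be the self-adjoint operator associated with the form
$$
a_L(u,v)=(\boldsymbol H\nabla u,\nabla v)+(\kappa^2u,v),\qquad u,v\in V,
$$
and let $0<\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues. Multiplying $L$ by a positive constant only rescales the covariance, so we normalize $L$ to have $\lambda_1\ge d+2$.

Fix $\beta>d/4$ and an integer $k\ge2\beta+1$. Then $k\ge2$ and $k>d/2$. For $t\ge1$, define
$$
R_t=(I+L/t)^{-1},\qquad \theta_t=\frac{t}{1+t}\in[1/2,1),
$$
so that $\|R_t\|\le\theta_t$.

For piecewise linear elements we also need the setting of (2).

**Assumption 2.** The domain is a convex polytope, $d\le3$, and $\boldsymbol H$ is Lipschitz continuous. A quasi-uniform family of triangulations $(\mathcal T_\delta)_{0<\delta\le1}$ is given. The mesh width of $\mathcal T_\delta$ is at most $\delta$ and is comparable to $\delta$.

Constants in $\lesssim$ may depend on $\mathcal D,\boldsymbol H,\kappa,\beta,k$, the mesh family and fixed norm exponents. They never depend on $h,\delta,t,j,\ell,N$, or on the threshold $\eta$ introduced below.

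### 3.2 Finite element approximation

Given $\psi_1,\dots,\psi_n\in V$, let $\Psi\boldsymbol z=\sum_iz_i\psi_i$ for $\boldsymbol z\in\mathbb R^n$. The mass and stiffness matrices have entries $\boldsymbol C_{ii'}=(\psi_i,\psi_{i'})$ and $\boldsymbol L_{ii'}=a_L(\psi_i,\psi_{i'})$. Both of our discretizations specify a sparse symmetric matrix $\boldsymbol M$ and approximate $R_t^\ell$ by
$$
\Sigma_{t,\ell}=\Psi(\boldsymbol I+\boldsymbol M/t)^{-\ell}\Psi^*. \tag{6}
$$
This is the covariance operator of $\Psi\boldsymbol x$ when $\boldsymbol x$ has precision matrix $(\boldsymbol I+\boldsymbol M/t)^\ell$. The functions $\psi_i$ need not be linearly independent, and an empty family gives $\Sigma_{t,\ell}=0$.

Let $\varphi_i\in V$ be the hat functions of $\mathcal T_\delta$, with lumped masses $\tilde c_i=\sum_{i'}(\varphi_i,\varphi_{i'})$. The *piecewise linear family of width $\delta$* is given by
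$$
\psi_i=\tilde c_i^{-1/2}\varphi_i,\qquad \boldsymbol M=\boldsymbol L .
$$
Up to a diagonal rescaling of the weights, (6) is then the usual mass-lumped integer-order approximation. We need an error bound that is explicit in both $t$ and $\ell$.

**Proposition 1.** *Under Assumption 2, the piecewise linear family satisfies $\boldsymbol M\ge\boldsymbol I$. For $q>3/2$, $t\ge1$ and integers $\ell\ge2$,*
$$
\|R_t^\ell-\Sigma_{t,\ell}\|_{\mathcal L_q}\lesssim \ell\,\theta_t^\ell\,t^{d/(2q)}\,(t\delta^2).
$$

### 3.3 Operator-adapted approximation

To go beyond second order, define
$$
\phi_0(x)=\prod_{n\ge1}\frac{\sin(x/n^2)}{x/n^2},\qquad \phi=1-(1-\phi_0^2)^{k+1},\qquad \Phi=\phi(\delta\sqrt L),
$$
where $0<\delta\le1$. Partition $\mathcal D$ into cells $K$ by intersecting it with a cubic grid of side $\delta$, and fix a threshold $\eta\in(0,1]$.

For each cell, let $\chi_{K,i}$ be orthonormal eigenfunctions of the compact operator $1_K\Phi^21_K$ corresponding to all eigenvalues larger than $\eta^2$. The *adapted family of width $\delta$ and threshold $\eta$* is given by
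$$
\psi_{K,i}=\Phi\chi_{K,i},\qquad \boldsymbol M=\boldsymbol L+\delta^{-2}(\boldsymbol I-\boldsymbol C). \tag{7}
$$
As in Section 3.2, the identity matrix serves as the lumped mass matrix. The added term in $\boldsymbol M$ suppresses weight vectors $\boldsymbol z$ for which $\Psi\boldsymbol z$ is small. This makes the lumping accurate to high order.

**Proposition 2.** *The adapted family has the following properties.*

*(a) Each $\psi_{K,i}$ vanishes outside $K^*=\{x\in\mathcal D:\operatorname{dist}(x,K)\le c\delta\}$, where $c$ depends only on $k$ and $\boldsymbol H$. The number of functions per cell is $\lesssim\log^{2d}(e/\eta)$.*

*(b) We have $\boldsymbol M\ge\boldsymbol I$. If $1\le t\le\delta^{-2}$ and $\eta\le(t\delta^2)^{k+1}$, then for integers $\ell\ge k$ and $p\in\{2,\infty\}$,*
$$
\|R_t^\ell-\Sigma_{t,\ell}\|_{(p)}\lesssim\ell\,\theta_t^\ell\,t^{d_p}\,(t\delta^2)^{k-d_p}.
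$$

Propositions 1 and 2 are proved in Appendix B. By Lemma 1 in Appendix A, both $\psi_{K,i}$ and $L\psi_{K,i}$ are bounded. The De Giorgi–Nash theorem then shows that $\psi_{K,i}$ is continuous in $\mathcal D$, so the projector matrix is well defined.

## 4 Rational approximation

Let $I_0=(0,1]$, and let $I_j=(2^{j-1},2^j]$ for $j\ge1$. For $\ell\ge k$, define
$$
w_{j\ell}=\frac{\Gamma(k)}{\Gamma(2\beta)\Gamma(k-2\beta)}\binom{\ell-1}{k-1}2^{-jk}\int_{I_j}y^{k-2\beta-1}(1-2^{-j}y)^{\ell-k}\,dy. \tag{8}
$$

**Proposition 3.** *With these weights, (3) holds, and the series converges absolutely in $\|\cdot\|_{(2)}$ and $\|\cdot\|_{(\infty)}$. Moreover,*
$$
w_{j\ell}\,\theta_{2^j}^{\,\ell}\lesssim \ell^{k-1}2^{-\ell}\,2^{-2\beta j}. \tag{9}
$$

We can now define the full approximation. Let $h=2^{-J/2}$ with an integer $J\ge1$. Given numbers $b_0,\dots,b_J\ge1$, set
$$
h_{j\ell}=h\,b_j\,(1+\ell-k)^3,\qquad
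\mathcal I=\{(j,\ell):0\le j\le J,\ k\le\ell\le k+2kJ,\ 2^jh_{j\ell}^2\le1\}.
$$
For each $(j,\ell)\in\mathcal I$, take a family of width $h_{j\ell}$, with matrix $\boldsymbol M_{j\ell}$, and put
$$
\boldsymbol Q_{j\ell}=w_{j\ell}^{-1}(\boldsymbol I+2^{-j}\boldsymbol M_{j\ell})^\ell . \tag{10}
$$
Let $\widehat\varrho^{\,\beta}_h$ be the covariance function of the field (4). The following is our main result.

**Proposition 4.** *Let $\beta>d/4$ and $\gamma=4\beta-d/2$.*

*(a) Under Assumption 1, use adapted families with $\eta=2^{-(k+1)(J-j)}$ and $b_j=(1+J-j)^6$. Then*
$$
\|\widehat\varrho^{\,\beta}_h-\varrho^\beta\|_{L_2(\mathcal D\times\mathcal D)}\lesssim h^{4\beta-d/2},\qquad
\|\widehat\varrho^{\,\beta}_h-\varrho^\beta\|_{L_\infty(\mathcal D\times\mathcal D)}\lesssim h^{4\beta-d}.
$$

*(b) Under Assumptions 1 and 2, use piecewise linear families. Take $b_j=(1+\min\{j,J-j\})^2$ if $\gamma\neq2$, and $b_j=(1+J)^{1/d}$ if $\gamma=2$. Then*
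$$
\|\widehat\varrho^{\,\beta}_h-\varrho^\beta\|_{L_2(\mathcal D\times\mathcal D)}\lesssim
\begin{cases}h^{\min\{\gamma,2\}},&\gamma\ne2,\\ h^2\,(\log(e/h))^{1/2+2/d},&\gamma=2.\end{cases}
$$

*In both cases, the number $N$ of latent variables and the number of nonzero entries of $\boldsymbol Q$ are $\lesssim h^{-d}$.*

The error bounds are proved in Appendix C, and the last assertion is proved in Section 5. The next result, also proved in Appendix C, gives the corresponding lower bounds in $L_2$.

**Proposition 5.** *Let $N\ge1$.*

*(a) Every operator $\Sigma$ of rank at most $N$ satisfies $\|L^{-2\beta}-\Sigma\|_{\mathcal L_2}\gtrsim N^{-\gamma/d}$.*

*(b) Fix $0<\kappa_0<\kappa_1$ and either boundary condition. For every subspace $X\subset L_2(\mathcal D)$ of dimension at most $N$, there is a smooth function $\kappa$ with values in $[\kappa_0,\kappa_1]$ such that*
$$
\|(\kappa^2-\Delta)^{-2\beta}-\Sigma\|_{\mathcal L_2}\ge cN^{-2/d}
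$$
*for all operators $\Sigma$ with range in $X$. The constant $c>0$ depends only on $\mathcal D,\beta,\kappa_0$ and $\kappa_1$.*

**Remark 1.** By Proposition 5(a), the $L_2$ error in Proposition 4(a) has the exact order $h^\gamma\asymp N^{-\gamma/d}$. No model with $N$ latent variables, sparse or not, has a better order.

The constants in the proof of Proposition 4(b) are uniform over $\kappa_0\le\kappa\le\kappa_1$. For $\gamma\neq2$, the order $N^{-\min\{\gamma,2\}/d}$ is therefore the exact worst-case order over this class for bases chosen independently of $\kappa$. In particular, raising the polynomial degree cannot remove the ceiling in (2) uniformly over the class. The basis has to be adapted to the operator.

**Remark 2.** The R-INLA software requires a projector matrix that does not depend on the estimated parameters. The adapted bases depend on $\beta$ only through the condition $2\beta\le k-1$. They can also be reused for $L+c$, for any constant $c\ge0$.

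Indeed, replace $y^{k-2\beta-1}$ in (8) by $1_{\{y>c\}}(y-c)^{k-2\beta-1}$. The proof of Proposition 3 then gives (3) with $(L+c)^{-2\beta}$ on the left. Since $k-2\beta-1\ge0$, the new weights are no larger than the old ones, so (9) and the bounds of Proposition 4 still hold. Terms with zero weight are dropped.

For the Matérn model with constant $\kappa\ge\kappa_0$, one set of adapted bases and matrices $\boldsymbol M_{j\ell}$ thus suffices. The range, variance and smoothness enter only through the scalars $w_{j\ell}$.

## 5 GMRF representation and computational cost

Let $n_j=(1+J-j)^{2d}$ for the adapted families and $n_j=1$ for the piecewise linear families. By Proposition 2(a), or by quasi-uniformity, the supports of the functions in component $(j,\ell)$ have diameter $\lesssim h_{j\ell}$, and any ball of radius $h_{j\ell}$ meets $\lesssim n_j$ of them. The component therefore has $\lesssim n_jh_{j\ell}^{-d}$ variables.

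An entry of $\boldsymbol M_{j\ell}$ vanishes when the two supports are disjoint. By (10), an entry of $\boldsymbol Q_{j\ell}$ vanishes unless the distance between the supports is $\lesssim\ell h_{j\ell}$. Each row thus has $\lesssim n_j\ell^d$ nonzero entries. The total number of nonzero entries satisfies
$$
N\le\operatorname{nnz}(\boldsymbol Q)\lesssim h^{-d}\sum_{j=0}^Jn_j^2b_j^{-d}\sum_{\ell\ge k}\ell^d(1+\ell-k)^{-3d}.
$$
The sum over $\ell$ is finite. The sum over $j$ equals $1$ in case (b) with $\gamma=2$, and is at most $2\sum_{i\ge1}i^{-2d}$ in the other cases. This proves the last assertion of Proposition 4.

There are $O(J^2)$ components. A row of $\boldsymbol A$ therefore has $O(\log^2(1/h))$ nonzero entries for piecewise linear families, as in the calibrated version of (2). For adapted families it has $O(\log^{2d+2}(1/h))$.

The observations couple the components in (5). This coupling does not increase the order of the factorization cost.

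**Proposition 6.** *Let $d\ge2$, and consider Proposition 4(a), or Proposition 4(b) with $\gamma\ne2$. There is an ordering of the latent variables for which the Cholesky factorization of (5) takes $O(h^{-3(d-1)})$ arithmetic operations. The constant does not depend on the number or the locations of the observations.*

The proof is in Appendix D. This is the order of nested dissection for a single integer-order model on a mesh of width $h$ (George, 1973). For $m+1$ components on a common mesh, the same count gives $m^3h^{-3(d-1)}$. With $m$ calibrated by (2), that is larger by a factor of order $\log^6(1/h)$.

## 6 Discussion

We have shown that generalized Whittle–Matérn fields admit GMRF approximations that have the Karhunen–Loève order of accuracy, local basis functions, and a precision matrix with $O(N)$ nonzero entries. Compared with (2), Proposition 4(a) removes the ceiling at order two, the loss $\varepsilon$, and the logarithmic factor in the latent dimension. It also drops convexity, continuity of $\boldsymbol H$, and the restriction $d\le3$.

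The results are asymptotic, and they have three limitations. First, the local eigenproblems behind (7) are assumed to be solved exactly, and the cost of this precomputation is not counted. The piecewise linear version needs no such step. Second, the Markov orders grow to $O(\log(1/h))$, although high orders occur only on coarser meshes. We have not studied rounding errors or optimized the constants. Third, for bases fixed in advance, a logarithmic gap remains between Propositions 4(b) and 5 when $\gamma=2$.

## Appendix A: Additional notation and auxiliary bounds

Let $\|A\|_{2\to\infty}$ be the norm of $A:L_2(\mathcal D)\to L_\infty(\mathcal D)$. For measurable $E\subset\mathcal D$, we use the standard inequality
$$
\|1_EA\|_{\mathcal L_2}\le|E|^{1/2}\|A\|_{2\to\infty}. \tag{11}
$$

We also use two known properties of $L$. Both hold under Assumption 1, for either boundary condition. The first is
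$$
\|e^{-\tau L}\|_{2\to\infty}\lesssim\tau^{-d/4},\qquad \tau>0. \tag{12}
$$
By Davies (1989, Theorem 2.4.6), this is equivalent to the Nash inequality $\|v\|^{2+4/d}\lesssim a_L(v,v)\|v\|_{L_1}^{4/d}$ on $V$. That inequality follows from its version on $\mathbb R^d$, by Sobolev extension and coercivity of $a_L$.

The second is finite propagation speed, which follows from the Davies–Gaffney estimate (Sikora, 2004, Theorem 2). If $f$ vanishes outside $E$, then
$$
\cos(\tau\sqrt L)f=0\quad\text{a.e. on }\{x:\operatorname{dist}(x,E)>\|\boldsymbol H\|_\infty^{1/2}|\tau|\}. \tag{13}
$$

**Lemma 1.** *Let $t\ge1$. For fixed $a>d/4$, we have $\|R_t^a\|_{\mathcal L_2}\lesssim\|R_t^a\|_{2\to\infty}\lesssim t^{d/4}$. For bounded operators $X$, integers $\ell\ge k$ and $p\in\{2,\infty\}$,*
$$
\|R_t^{k/2}XR_t^{k/2}\|_{(p)}\lesssim t^{d_p}\|X\|,\qquad \|R_t^\ell\|_{(p)}\lesssim\theta_t^\ell\,t^{d_p}. \tag{14}
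$$

*Proof.* Insert (12) in the formula
$$
R_t^a=\frac1{\Gamma(a)}\int_0^\infty\tau^{a-1}e^{-\tau}e^{-\tau L/t}\,d\tau
$$
and use (11). This gives the first claim, which applies to $a=k/2$.

For $p=2$, the first norm in (14) is at most $\|R_t^{k/2}\|_{\mathcal L_2}\|X\|$. For $p=\infty$, it equals the operator norm from $L_1$ to $L_\infty$, which by duality is at most $\|R_t^{k/2}\|_{2\to\infty}^2\|X\|$. For the second bound in (14), take $X=R_t^{\ell-k}$ and use $\theta_t^{-k}\le2^k$. ∎

## Appendix B: Proofs of Proposition 1 and Proposition 2

In this appendix, $R=R_t$, $\theta=\theta_t$, $\omega=t\delta^2$ and $\boldsymbol R=(\boldsymbol I+\boldsymbol M/t)^{-1}$. Fixed negative powers of $\theta\ge1/2$ are absorbed in the constants.

### Proof of Proposition 1

*Step 1: mass lumping.* Let $v=\Psi\boldsymbol z$ have nodal values $v_i$. On each simplex, two nodal values differ by at most $\delta|\nabla v|$. Hence
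$$
0\le\boldsymbol z^\top(\boldsymbol I-\boldsymbol C)\boldsymbol z=\frac12\sum_{i,i'}(\varphi_i,\varphi_{i'})(v_i-v_{i'})^2\le\frac{\delta^2}2\|\nabla v\|^2\lesssim\delta^2\,\boldsymbol z^\top\boldsymbol L\boldsymbol z. \tag{15}
$$
A simplex of unit volume has mass matrix $(\boldsymbol I+\boldsymbol 1\boldsymbol 1^\top)/((d+1)(d+2))$, with row sums $1/(d+1)$. Deleting boundary nodes can only decrease the row sums. It follows that $\boldsymbol C\ge\boldsymbol I/(d+2)$, and so $\boldsymbol M=\boldsymbol L\ge\lambda_1\boldsymbol C\ge\boldsymbol I$. In particular, $\|\boldsymbol R\|\le\theta$.

*Step 2: one resolvent.* Put $T=\Psi\boldsymbol R\Psi^*$. Let $f\in L_2(\mathcal D)$ and $u=Rf$. We have
$$
(Tf,f)=\max_{\boldsymbol z}\big\{2(f,\Psi\boldsymbol z)-\boldsymbol z^\top(\boldsymbol I+\boldsymbol L/t)\boldsymbol z\big\}.
$$
Since $(f,v)=(u,v)+a_L(u,v)/t$ for all $v\in V$, completing the square gives
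$$
((R-T)f,f)=\min_{v=\Psi\boldsymbol z}\Big\{\|u-v\|^2+t^{-1}a_L(u-v,u-v)+\boldsymbol z^\top(\boldsymbol I-\boldsymbol C)\boldsymbol z\Big\}. \tag{16}
$$
Thus $0\le T\le R$.

Under Assumption 2, $\|u\|_{H^2}\lesssim\|Lu\|$ (Grisvard, 2011, Theorems 3.2.1.2 and 3.2.1.3). Choose $v$ in (16) as the $a_L$-orthogonal projection of $u$ onto the finite element space. Then $a_L(v,v)\le a_L(u,u)$. The interpolation estimate and the Aubin–Nitsche argument (Ciarlet, 2002, Section 3.2) give
$$
a_L(u-v,u-v)\lesssim\delta^2\|Lu\|^2,\qquad \|u-v\|^2\lesssim\delta^2a_L(u,u).
$$
Also, $\|Lu\|\le t\|f\|$ and $a_L(u,u)\le t\|f\|^2$. Together with (15), these bounds show that each term in (16) is $\lesssim\omega\|f\|^2$. Hence $\|R-T\|\lesssim\omega$.

*Step 3: powers.* Since $q/2>d/4$, Lemma 1 and the min-max principle give
$$
\|T\|_{\mathcal L_q}\le\|R\|_{\mathcal L_q}=\|R^{q/2}\|_{\mathcal L_2}^{2/q}\lesssim t^{d/(2q)}. \tag{17}
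$$
Every term of $R^\ell-T^\ell=\sum_{i=0}^{\ell-1}R^i(R-T)T^{\ell-1-i}$ has $\ell-1\ge1$ factors equal to $R$ or $T$. We bound one of them by (17) and the others by $\theta$. This gives
$$
\|R^\ell-T^\ell\|_{\mathcal L_q}\lesssim\ell\theta^{\ell}t^{d/(2q)}\omega .
$$

It remains to compare $T^\ell$ with $\Sigma_{t,\ell}$. Let $Y=\Psi\boldsymbol R^{1/2}$, so that $T=YY^*$ and
$$
\Sigma_{t,\ell}-T^\ell=Y\big(\boldsymbol R^{\ell-1}-(Y^*Y)^{\ell-1}\big)Y^*.
$$
By (15), the matrix $\boldsymbol R-Y^*Y=\boldsymbol R^{1/2}(\boldsymbol I-\boldsymbol C)\boldsymbol R^{1/2}$ has norm $\lesssim\delta^2\|\boldsymbol L\boldsymbol R\|\le\omega$. Both $\boldsymbol R$ and $Y^*Y$ have norm at most $\theta$. Telescoping therefore shows that the middle factor has norm $\lesssim\ell\theta^\ell\omega$. Hölder's inequality for Schatten norms, the identity $\|Y\|_{\mathcal L_{2q}}^2=\|T\|_{\mathcal L_q}$ and (17) complete the proof. ∎

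### Proof of Proposition 2

*Step 1: the filter and the supports.* The function $\phi_0$ is the characteristic function of the bounded symmetric random variable $\sum_nn^{-2}\zeta_n$, where the $\zeta_n$ are independent and uniform on $[-1,1]$. Hence $|\phi_0|\le1$ and $1-\phi_0(x)^2\lesssim x^2$. Each factor of $\phi_0$ with $n^2\le|x|/2$ has modulus at most $1/2$. Since $\phi\le(k+1)\phi_0^2$, there is $c_1>0$ such that
$$
0\le\phi\le1,\qquad 1-\phi(x)^2\lesssim x^{2k+2},\qquad \phi(x)\lesssim e^{-c_1\sqrt{|x|}}. \tag{18}
$$

As a polynomial in $\phi_0$, the function $\phi$ has the form $\phi(x)=\int\cos(\tau x)\,\mu(d\tau)$, where $\mu$ is a finite signed measure with compact support. Thus $\Phi=\int\cos(\tau\delta\sqrt L)\,\mu(d\tau)$. By (13), $\Phi1_Kf$ vanishes outside $K^*$ for every $f$, provided that $c$ is large enough.

*Step 2: the number of functions.* By (18), there is $r\ge1$ with $r\lesssim\log^2(e/\eta)$ such that $x\phi(x)\le\eta$ for all $x\ge r$.

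For fixed $K$, the functions $\psi_{K,i}$ are orthogonal and have norms larger than $\eta$. Let $v_i=\psi_{K,i}/\|\psi_{K,i}\|$, so that $v_i=\Phi f_i$ with $\|f_i\|\le1/\eta$. Splitting the spectrum at $\delta\sqrt\lambda=r$ gives
$$
\delta^2a_L(v_i,v_i)\le r^2\|v_i\|^2+\eta^2\|f_i\|^2\le r^2+1 .
$$
Set $\tau=\delta^2/(r^2+1)$. Jensen's inequality for the spectral measure of $v_i$ yields $\|e^{-\tau L}v_i\|^2\ge e^{-2}$. The $v_i$ are orthonormal and vanish outside $K^*$. By (11) and (12), their number is therefore at most
$$
e^2\|e^{-\tau L}1_{K^*}\|_{\mathcal L_2}^2\lesssim\delta^d\tau^{-d/2}\lesssim r^d .
$$
This proves (a).

*Step 3: the discarded eigenfunctions.* Let $U$ map a coefficient vector to the corresponding linear combination of all the $\chi_{K,i}$. Then $U$ is an isometry and $\Psi=\Phi U$. The orthogonal projection $P=UU^*$ commutes with every $1_K$.

By the choice of the eigenfunctions, $\|\Phi1_K(I-P)f\|\le\eta\|1_Kf\|$. The sets $K^*$ have bounded overlap, so
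$$
\|\Phi(I-P)f\|^2\lesssim\sum_K\|\Phi1_K(I-P)f\|^2\le\eta^2\|f\|^2 .
$$
Consequently,
$$
\|(I-P)\Phi\|=\|\Phi(I-P)\|\lesssim\eta. \tag{19}
$$

*Step 4: the matrix $\boldsymbol M$.* Define the bounded operator $G=g(L)$, where
$$
g(\lambda)=\lambda\,\phi(\delta\sqrt\lambda)^2+\delta^{-2}\big(1-\phi(\delta\sqrt\lambda)^2\big).
$$
By (7), $\boldsymbol M=U^*GU$. Since $g(\lambda)$ lies between $\lambda$ and $\delta^{-2}$, we have $G\ge I$ and $\boldsymbol M\ge\boldsymbol I$. Hence $S=(I+G/t)^{-1}$ and $\boldsymbol R$ both have norm at most $\theta$.

Since $(I-P)U=0$,
$$
GU-U\boldsymbol M=(I-P)(G-\delta^{-2}I)U=\delta^{-2}(I-P)\Phi\,(\delta^2L-I)\Phi U .
$$
By (18) and (19), this operator has norm $\lesssim\delta^{-2}\eta$. Now use the identities
$$
SU-U\boldsymbol R=-t^{-1}S(GU-U\boldsymbol M)\boldsymbol R,\qquad
S^\ell U-U\boldsymbol R^\ell=\sum_{i=0}^{\ell-1}S^i(SU-U\boldsymbol R)\boldsymbol R^{\ell-1-i}.
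$$
Since $\eta\le\omega^{k+1}$, they give
$$
\|S^\ell U-U\boldsymbol R^\ell\|\lesssim\ell\theta^\ell\eta/\omega\le\ell\theta^\ell\omega^k . \tag{20}
$$

*Step 5: the error.* Let $W=(I+\delta^2L)^{-k/2}$ and $B=W^{-1}\Phi$. By (18), $B$ and $W^{-2}\Phi$ are bounded uniformly in $\delta$. Since $\Sigma_{t,\ell}=\Phi U\boldsymbol R^\ell U^*\Phi$ and functions of $L$ commute,
$$
R^\ell-\Sigma_{t,\ell}=W(X_1+X_2+X_3)W,
$$
where
$$
X_1=W^{-2}(R^\ell-\Phi^2S^\ell),\qquad X_2=S^\ell B(I-P)B,\qquad X_3=B(S^\ell U-U\boldsymbol R^\ell)U^*B .
$$
We claim that each $X_i$ has norm $\lesssim\ell\theta^\ell\omega^k$. For $X_3$ this follows from (20). For $X_2$ it follows from $\|S^\ell\|\le\theta^\ell$ and
$$
\|B(I-P)B\|=\|(I-P)B^2(I-P)\|\le\|(I-P)\Phi\|\,\|W^{-2}\Phi\|\lesssim\eta\le\omega^k .
$$

The operator $X_1$ is a function of $L$. Writing $\phi=\phi(\delta\sqrt\lambda)$ and $g=g(\lambda)$, we must bound
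$$
(1+\delta^2\lambda)^k\,\big|(1+\lambda/t)^{-\ell}-\phi^2(1+g/t)^{-\ell}\big|,\qquad\lambda\ge1. \tag{21}
$$
For all $\lambda\ge1$,
$$
(\delta^2\lambda)^k(1+\lambda/t)^{-\ell}\le\theta^{\ell-k}\omega^k. \tag{22}
$$

Suppose first that $\delta^2\lambda\le1$. Then (18) gives $1-\phi^2\lesssim(\delta^2\lambda)^{k+1}$, and hence $0\le g-\lambda\lesssim\lambda(\delta^2\lambda)^k$. By the mean value theorem and (22), the quantity (21) is at most
$$
2^k\Big(1-\phi^2+\ell\,\frac{g-\lambda}{t+\lambda}\Big)(1+\lambda/t)^{-\ell}\lesssim\ell\theta^\ell\omega^k .
$$

If $\delta^2\lambda>1$, we bound the two terms in (21) separately. The first is $\lesssim\theta^\ell\omega^k$ by (22). For the second, $g\ge\delta^{-2}\ge1$ gives $(1+g/t)^{-\ell}\le\theta^{\ell-k}\omega^k$, while $(1+\delta^2\lambda)^k\phi^2\lesssim1$ by (18). This proves the claim.

Finally, $W=R_{\delta^{-2}}^{k/2}$, so (14) yields
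$$
\|R^\ell-\Sigma_{t,\ell}\|_{(p)}\lesssim\delta^{-2d_p}\,\ell\theta^\ell\omega^k=\ell\theta^\ell\,t^{d_p}\omega^{k-d_p}.
$$
This proves (b). ∎

## Appendix C: Proofs of Propositions 3, 4 and 5

### Proof of Proposition 3

For $\lambda>0$, the beta integral gives
$$
\lambda^{-2\beta}=\frac{\Gamma(k)}{\Gamma(2\beta)\Gamma(k-2\beta)}\int_0^\infty y^{k-2\beta-1}(\lambda+y)^{-k}\,dy .
$$
For $y\in I_j$ and $t=2^j$, write $\lambda+y=(\lambda+t)-(t-y)$. The negative binomial series gives
$$
(\lambda+y)^{-k}=t^{-k}\sum_{\ell\ge k}\binom{\ell-1}{k-1}(1-y/t)^{\ell-k}(1+\lambda/t)^{-\ell}.
$$
All terms are nonnegative, so we may integrate term by term. This proves (3) on each eigenspace of $L$.

To obtain (9), note that $\int_{I_j}y^{k-2\beta-1}dy\le2^{j(k-2\beta)}$. The factor $2^{-\ell}$ comes from $1-2^{-j}y\le1/2$ on $I_j$ when $j\ge1$, and from $\theta_1=1/2$ when $j=0$.

By (9) and (14),
$$
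w_{j\ell}\|R_{2^j}^\ell\|_{(p)}\lesssim\ell^{k-1}2^{-\ell}2^{-j\sigma},\qquad \sigma:=2\beta-d_p>0. \tag{23}
$$
This proves absolute convergence. ∎

### Proof of Proposition 4

We bound the difference between (3) and the covariance operator of (4). By (23), the terms with $j>J$ contribute $\lesssim2^{-J\sigma}=h^{2\sigma}$. The terms with $\ell>k+2kJ$ contribute $\lesssim2^{-kJ}=h^{2k}\le h^{2\sigma}$.

The remaining error is $\sum_{j=0}^JE_j$, where
$$
E_j=\sum_{\ell=k}^{k+2kJ}w_{j\ell}\big(R_{2^j}^\ell-\Sigma^{j\ell}\big).
$$
Here $\Sigma^{j\ell}$ is the operator (6) with $t=2^j$ and $\delta=h_{j\ell}$ if $(j,\ell)\in\mathcal I$, and $\Sigma^{j\ell}=0$ otherwise.

Put $\alpha=k-d_p$ in case (a). Put $\alpha=1$ and $p=2$ in case (b). Every term of $E_j$ satisfies
$$
\|R_{2^j}^\ell-\Sigma^{j\ell}\|_{(p)}\lesssim\ell\,\theta_{2^j}^{\,\ell}\,2^{jd_p}(2^jh_{j\ell}^2)^\alpha .
$$
For $(j,\ell)\notin\mathcal I$, this follows from (14), because $2^jh_{j\ell}^2>1$. For $(j,\ell)\in\mathcal I$, it follows from Proposition 2 or Proposition 1. The threshold condition in Proposition 2 holds because $2^jh_{j\ell}^2\ge2^{j-J}$.

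Since $\sum_\ell\ell^{k+6\alpha}2^{-\ell}<\infty$, the bound (9) now gives
$$
\|E_j\|_{(p)}\lesssim2^{-j\sigma}(2^jh^2b_j^2)^\alpha=h^{2\sigma}\,2^{-(J-j)(\alpha-\sigma)}\,b_j^{2\alpha}. \tag{24}
$$

*Case (a).* Here $\alpha-\sigma=k-2\beta\ge1$, and $b_j$ grows polynomially in $J-j$. The sum of (24) over $j$ is therefore $\lesssim h^{2\sigma}$. This proves both bounds, since $2\sigma=4\beta-d/2$ for $p=2$ and $2\sigma=4\beta-d$ for $p=\infty$.

*Case (b), $\gamma\ne2$.* Here $\sigma=\gamma/2$. If $\gamma<2$, then $\alpha>\sigma$ and $b_j\le(1+J-j)^2$, so the preceding argument gives $h^\gamma$. If $\gamma>2$, we use $b_j\le(1+j)^2$ and obtain
$$
\sum_j\|E_j\|_{(2)}\lesssim h^2\sum_{j\ge0}2^{-j(\sigma-1)}(1+j)^4\lesssim h^2 .
$$

*Case (b), $\gamma=2$.* Now $2\beta=1+d/4$ and $b_j=b:=(1+J)^{1/d}$. We repeat the derivation of (24) in $\mathcal L_q$, using Proposition 1 for the retained terms and (17) for the omitted ones. For $q>3/2$ this gives
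$$
\|E_j\|_{\mathcal L_q}\lesssim h^2b^2\,2^{j(d/(2q)-d/4)} .
$$
For $j\le j'$, Hölder's inequality yields
$$
|\operatorname{tr}(E_jE_{j'})|\le\|E_j\|_{\mathcal L_{5/3}}\|E_{j'}\|_{\mathcal L_{5/2}}\lesssim h^4b^4\,2^{-(j'-j)d/20}.
$$
The $E_j$ are self-adjoint, so summing over $j$ and $j'$ gives
$$
\Big\|\sum_jE_j\Big\|_{\mathcal L_2}^2\lesssim h^4b^4(1+J)=h^4(1+J)^{1+4/d}.
$$
Since $1+J\asymp\log(e/h)$, the proof is complete. ∎

### Proof of Proposition 5

(a) Comparison with the Dirichlet Laplacian on a cube contained in $\mathcal D$ gives $\lambda_i\lesssim i^{2/d}$, by the min-max principle. The Schmidt–Eckart–Young theorem then yields
$$
\|L^{-2\beta}-\Sigma\|_{\mathcal L_2}^2\ge\sum_{i>N}\lambda_i^{-4\beta}\gtrsim N^{1-8\beta/d}=N^{-2\gamma/d}.
$$

(b) We adapt the usual bump construction for Kolmogorov widths (Pinkus, 1985). Let $e_1$ be the positive normalized first eigenfunction of $-\Delta$ with the given boundary condition, and let $\mu_1\ge0$ be its eigenvalue. Fix a closed cube $Z\subset\mathcal D$. On $Z$, the function $e_1$ is smooth and bounded away from zero.

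Divide $Z$ into $n$ congruent cubes, where $2N\le n\lesssim N$. They have side $r\asymp N^{-1/d}$. Let $f_1,\dots,f_n$ be copies of a fixed nonzero function in $C_c^\infty((0,1)^d)$, dilated and translated to these cubes. Then $\|f_i\|^2\asymp r^d$, and $|f_i|+r^2|\Delta f_i|\lesssim1$.

For signs $\xi_i\in\{-1,1\}$, put $\bar\kappa^2=(\kappa_0^2+\kappa_1^2)/2$ and
$$
v_\xi=e_1+c_0r^2\sum_i\xi_if_i,\qquad
\kappa_\xi^2=\bar\kappa^2+\frac{c_0r^2}{v_\xi}\sum_i\xi_i(\Delta f_i+\mu_1f_i).
$$
For a small $c_0>0$ independent of $N$ and $\xi$, we have $v_\xi\ge e_1/2$ and $\kappa_0\le\kappa_\xi\le\kappa_1$. A direct computation gives
$$
(\kappa_\xi^2-\Delta)v_\xi=(\bar\kappa^2+\mu_1)v_\xi .
$$

Let $\Pi$ be the orthogonal projection onto $X$. The functions $f_i/\|f_i\|$ are orthonormal, so $\sum_i\|\Pi f_i\|^2/\|f_i\|^2\le N$. Averaging over independent uniform signs gives
$$
\mathbb E\|(I-\Pi)v_\xi\|^2\ge c_0^2r^4\sum_i\|(I-\Pi)f_i\|^2\gtrsim r^{4+d}(n-N)\gtrsim r^4 .
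$$
Choose $\xi$ with $\|(I-\Pi)v_\xi\|\gtrsim r^2$. If $\Sigma$ has range in $X$, then $(I-\Pi)\Sigma=0$. Since $\|v_\xi\|\lesssim1$,
$$
\|(\kappa_\xi^2-\Delta)^{-2\beta}-\Sigma\|_{\mathcal L_2}\ge(\bar\kappa^2+\mu_1)^{-2\beta}\frac{\|(I-\Pi)v_\xi\|}{\|v_\xi\|}\gtrsim N^{-2/d}.
$$
This proves (b). ∎

## Appendix D: Proof of Proposition 6

Fix a half-open cube $Z_0\supset\overline{\mathcal D}$. To each variable of component $(j,\ell)$ we attach a *box*. This is the intersection of $Z_0$ with a cube of side $C\ell h_{j\ell}$ centered in the support of the variable's basis function. By Section 5, if $C$ is large enough, then any two variables coupled in (5) have intersecting boxes.

Subdivide $Z_0$ dyadically into half-open cubes until the side is comparable to $h$. Assign each variable to the smallest of these dyadic cubes that contains its box. Eliminate the variables cube by cube, taking smaller cubes first.

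Consider the elimination of a variable assigned to a cube $Z$ of side $r$. Its current neighbors are joined to it, in the graph of (5), by paths whose interior vertices have already been eliminated. An eliminated variable whose box meets $Z$ is assigned to a cube contained in $Z$. By induction along the path, every current neighbor has a box that meets $Z$. That box is not contained in a child of $Z$, because the neighbor has not yet been eliminated.

Let $F_Z$ be the number of variables whose boxes meet $Z$ and are not contained in a child of $Z$. The eliminations in $Z$ then cost $O(F_Z^3)$ operations.

If $Z$ has children, each such box meets the boundary of one of them. Otherwise, $r\asymp h$. In either case, component $(j,\ell)$ contributes $\lesssim n_j\ell(\ell+r/h_{j\ell})^{d-1}$ variables to $F_Z$. For $d\ge2$ and the stated choices of $b_j$,
$$
\sum_{j=0}^Jn_jb_j^{-(d-1)}\lesssim1,\qquad\sum_{\ell\ge k}\ell(1+\ell-k)^{-3(d-1)}<\infty .
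$$
Hence $F_Z\lesssim(r/h)^{d-1}+J^{c}$, where $c$ depends only on $d$.

There are $\lesssim r^{-d}$ cubes of side $r$. Summing over the dyadic values $h\lesssim r\lesssim1$, we bound the total work by a constant times
$$
h^{-3(d-1)}\sum_rr^{2d-3}+h^{-d}J^{3c}\lesssim h^{-3(d-1)},
$$
because $2d-3>0$. ∎
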